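# When Cross-Validation Fails in Nonparametric Threshold Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Wang estimate a nonparametric threshold $q=\gamma_0(s)$ with a jump of order $n^{-\epsilon}$. They choose the bandwidth by leave-one-out cross-validation and leave the properties of this choice open. We study it in an independent Gaussian model with a uniform Poisson design, the uniform kernel, and coefficients held at preliminary estimates. The outcome depends on the precision $n^{-g}$ to which $s$ is recorded, with a sharp transition at $g^*=\max\{\epsilon,4\epsilon-1\}$. If $g>g^*$, cross-validation satisfies an oracle inequality with leading constant one. If $1/2-\epsilon<g<g^*$, $g\neq1/3$, and the search includes the narrowest window, it loses a power of $n$ with non-vanishing probability, although the rounding is far finer than the optimal bandwidth. For $\epsilon>1/3$ it can be inconsistent even when the rounding loses no information asymptotically. For piecewise polynomial estimators of any degree, a similar failure occurs without rounding.

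*Keywords:* threshold, cross-validation, bandwidth, lower bound, oracle inequality.

*JEL Classifications:* C14, C21, C24, C52.

## 1 Introduction

We ask how far the theory of nonparametric threshold regression extends to a bandwidth chosen from the data. The model, due to Lee and Wang (2018), is

$$y_i=x_i'\beta_0+x_i'\delta_0\,\mathbf 1[q_i\le\gamma_0(s_i)]+u_i, \tag{1}$$

where the function $\gamma_0$ is unknown and $\delta_0=c_0n^{-\epsilon}$ shrinks as in Hansen (2000). Write $N=n^{1-2\epsilon}$. The later version of their paper (Lee and Wang, 2023) shows that the local constant estimator of $\gamma_0$ converges at rate $N^{-1/2}$ when the bandwidth is of order $N^{-1/2}$. This bandwidth depends on $\epsilon$. Both versions therefore recommend cross-validation and name its properties as an open question (see footnote 2 and Section 5 of the 2018 paper).

For ordinary kernel regression, leave-one-out cross-validation is asymptotically optimal (Härdle and Marron, 1985). It is known to be less reliable for discontinuous estimators (Breiman, 1996; Kearns and Ron, 1999). The closest work is by Nachum, Urbanke and Weinberger (2025, 2026). They show that near ties give the leave-one-out risk estimate of the majority rule a mean squared error of order $n^{-1/2}$. Near ties also drive our results, which concern the error of the selected nonparametric estimator. Pein and Shah (2021) find a different failure of cross-validation in change-point regression, caused by large jumps. The failure here requires small ones.

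We work with independent Gaussian errors, a uniform Poisson design and the uniform kernel, and we hold $(\beta_0,\delta_0)$ at preliminary root-$n$ estimates. The variable $s_i$ may be rounded to one of $G\approx n^g$ values. This covers coordinates recorded with finite precision. It also covers the practice of computing the estimate on a grid of $s$. There are three results.

First, we prove a lower bound. Suppose that $g>1/2-\epsilon$, so that the best bandwidth still attains $N^{-1/2}$, and that the candidate bandwidths reach down to a single cell. If $g<\min\{\epsilon,1/3\}$, the cross-validated estimator has error at least of order $\min\{1,G/N\}$ with probability tending to one. If $1/3<g<4\epsilon-1$, its error stays bounded away from zero with limiting probability at least one half.

Second, this range of $g$ cannot be enlarged beyond its boundary cases. For $g>\max\{\epsilon,4\epsilon-1\}$ we prove an oracle inequality. In particular, when $s_i$ is exact, cross-validation attains $N^{-1/2}$ for every $\epsilon\in(0,1/2)$ without knowledge of $\epsilon$.

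Third, we consider the standard way to improve on $N^{-1/2}$, which is to fit polynomials of degree $p$ on bins (Korostelev and Tsybakov, 1993). Suppose that $\gamma_0$ has a Lipschitz $p$th derivative and $\epsilon>1/(p+4)$. If cross-validation chooses the number of bins, the error is $\min\{1,n^{3\epsilon-1}\}$ up to logarithms. Further smoothness and a higher degree then bring no gain.

Section 2 defines the procedure, and Section 3 gives the first two results. Section 4 treats piecewise polynomials and lists what remains open. The Appendix contains the proofs.

## 2 Cross-Validated Threshold Regression

We impose the following conditions on (1).

**Assumption A**

(i) The observations are i.i.d., and their number is an independent Poisson variable with mean $n$.

(ii) $(q_i,s_i)$ is uniform on $[0,1]^2$, $u_i\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $x_i$, $(q_i,s_i)$ and $u_i$ are independent.

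(iii) $\delta_0=c_0n^{-\epsilon}$ with $\epsilon\in(0,1/2)$. The regressor $x_i$ is bounded, $E[x_ix_i']$ is positive definite, and $|x_i'c_0|$ is bounded away from zero.

(iv) $\gamma_0$ is Lipschitz and maps $[0,1]$ into the interior of a known compact interval $\Gamma\subset(0,1)$.

Condition (i) makes disjoint regions independent. Condition (iii) allows, for example, a shift in the intercept. The lower bounds below hold for every $\gamma_0$ satisfying (iv), including constants. They do not rely on dependence, heavy tails or an irregular threshold.

The regime of an observation with $q_i\notin\Gamma$ is known. Let $\tilde\beta$ be the least squares estimator from the observations above $\Gamma$, and let $\tilde\beta+\tilde\delta$ be the one from those below. Both are root-$n$ consistent. Put

$$e_i(\gamma)=\big(y_i-x_i'\tilde\beta-x_i'\tilde\delta\,\mathbf 1[q_i\le\gamma]\big)^2 .$$

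Lee and Wang refit the coefficients in each window and again in a second step. We hold them fixed, which isolates the estimation of the threshold.

Divide $[0,1]$ into $G=\lfloor n^g\rfloor$ equal cells, and let $\bar s$ be the midpoint of the cell containing $s$. The case $g=G=\infty$ means $\bar s=s$. With $K(v)=\frac12\mathbf 1[|v|\le1]$, define

$$\hat\gamma_b(s)=\arg\min_{\gamma\in\Gamma}\sum_iK\Big(\frac{\bar s_i-\bar s}{b}\Big)e_i(\gamma), \tag{2}$$

taking the smallest minimizer. Let $\hat\gamma_b^{-i}$ be the same estimator with the $i$th term omitted. The selected bandwidth $\hat b$ is any minimizer of

$$CV(b)=\sum_ie_i\big(\hat\gamma_b^{-i}(s_i)\big) \tag{3}$$

over $\mathcal B=\{2^{-k}:k\in\mathbb N\}\cap[n^{-a},1/\log n]$, where $a\in(1/2,1)$ is fixed. Observations with $q_i\notin\Gamma$ add only a constant to (2) and (3).

We measure the error by the misclassified area, $\|\gamma-\gamma_0\|=\int_0^1|\gamma(s)-\gamma_0(s)|\,ds$.

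## 3 Asymptotic Results

We begin with the lower bound. The condition $g<a$ ensures that some candidate window consists of a single cell.

**Theorem 1** *Suppose that Assumption A holds and $g<a$. There is $c>0$ such that the following statements hold.*

*(i) If $1/2-\epsilon<g<\min\{\epsilon,1/3\}$, then*
$$P\big(\|\hat\gamma_{\hat b}-\gamma_0\|\ge c\min\{1,G/N\}\big)\to1 .$$

*(ii) If $1/3<g<4\epsilon-1$, then*
$$\liminf_{n\to\infty}P\big(\|\hat\gamma_{\hat b}-\gamma_0\|\ge c\big)\ge1/2 .$$

*In both cases, $\min_{b\in\mathcal B}\|\hat\gamma_b-\gamma_0\|=O_p(N^{-1/2})$.*

The range in (i) is nonempty exactly when $\epsilon>1/4$. Throughout that range, the lower bound exceeds $N^{-1/2}$ by a power of $n$. It grows as $s_i$ is recorded more precisely, until it reaches a constant. The next theorem shows that the failure ends at still higher precision.

**Theorem 2** *Suppose that Assumption A holds and $\max\{\epsilon,4\epsilon-1\}<g\le\infty$. Then*

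$$\|\hat\gamma_{\hat b}-\gamma_0\|\le(1+o_p(1))\min_{b\in\mathcal B}\|\hat\gamma_b-\gamma_0\|+o_p(N^{-1/2}), \tag{4}$$

*and the right side is $O_p(N^{-1/2}+G^{-1})$.*

Table I summarizes the two theorems.

**Table I: Error of the cross-validated estimator** ($1/2-\epsilon<g<a$)

| Precision | Error | Probability |
|---|---|---|
| $g<\min\{\epsilon,1/3\}$ | at least $c\min\{1,G/N\}$ | tends to one |
| $1/3<g<4\epsilon-1$ | at least $c$ | at least $1/2-o(1)$ |
| $g>\max\{\epsilon,4\epsilon-1\}$ | $O_p(N^{-1/2})$ | |

For instance, let $s_i$ take $\sqrt n$ values, as the column index of a square image does, while $q_i$ remains continuous. Cross-validation then satisfies (4) for $\epsilon<3/8$ and is inconsistent for $\epsilon>3/8$.

The following heuristic explains the first transition. The fit in one cell is determined by about $m=\min\{n/G,n^{2\epsilon}\}$ observations. By fitting their noise, it lowers the residual sum of squares by about $n^{-\epsilon}\sqrt m$. Cross-validation corrects for this on average. However, deleting one observation moves the fit appreciably only if two distant thresholds are nearly tied. That event has probability about $m^{-1/2}$, and it produces a correction of about $n^{-\epsilon}m$.

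If $G\ll\sqrt m$, no cell has such a tie. The criterion then behaves like the in-sample error and rewards overfitting. If $s_i$ is exact, the window slides through enough positions to meet the ties at their expected frequency.

The failure is therefore not caused by a loss of information, and adding noise to the data can remove it.

**Corollary 1** *Suppose that Assumption A holds and $1-2\epsilon<g<\infty$. Replace each $\bar s_i$ by an independent uniform draw $s_i^\dagger$ from its cell. The law of the resulting sample is within total variation distance $O(\sqrt{N/G})$ of the law of the exact sample. If (2) and (3) are applied to it without rounding, then (4) holds and the error is $O_p(N^{-1/2})$.*

Take $\epsilon=0.35$ and $g=0.32$. By Theorem 1, the cross-validated estimator is inconsistent. After the perturbation in Corollary 1, it converges at rate $n^{-0.15}$.

## 4 Extension and Concluding Remarks

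Now let $s_i$ be exact, and fix $p\ge0$. Divide $[0,1]$ into $J$ equal bins. On each bin $I$, minimize $\sum_{s_i\in I}e_i(\gamma(s_i))$ over the polynomials of degree at most $p$ that map $I$ into $\Gamma$. Break ties by a fixed measurable rule that uses only the set of observations being fitted and the preliminary estimates. Call the result $\check\gamma_J$, and let $\hat J$ minimize the analogue of (3) over the integers $1\le J\le\sqrt n$.

**Theorem 3** *Suppose that Assumption A holds and $\gamma_0$ has a Lipschitz $p$th derivative. There are $c,C>0$ such that, with probability tending to one,*

$$\min_J\|\check\gamma_J-\gamma_0\|\le C(\log n)N^{-\frac{p+1}{p+2}},$$

$$\|\check\gamma_{\hat J}-\gamma_0\|\le C(\log n)^6\max\Big\{N^{-\frac{p+1}{p+2}},\,n^{3\epsilon-1}\Big\}.$$

*If $\epsilon>1/(p+4)$, then also, with probability tending to one,*

$$\|\check\gamma_{\hat J}-\gamma_0\|\ge c\min\big\{1,(\log n)^{-14}n^{3\epsilon-1}\big\}.$$

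The first bound is the rate of Korostelev and Tsybakov (1993), up to a logarithm and with $N$ as the sample size. For the twice continuously differentiable thresholds of Lee and Wang, linear pieces thus improve $N^{-1/2}$ to $N^{-2/3}$. Cross-validation keeps this rate, up to logarithms, exactly when $\epsilon\le1/5$. For $\epsilon>1/4$, the cross-validated linear pieces are polynomially worse than the local constant estimator of Theorem 2. For $\epsilon>1/3$, they are inconsistent.

Several questions remain. We have not treated $g=\max\{\epsilon,4\epsilon-1\}$, nor $g=1/3$ when $\epsilon>1/3$. Theorems 1(ii) and 2 are proved only for the uniform kernel. None of the results covers spatial dependence or coefficients refitted in each window.

## A Appendix

Write $\tau=n^{-\epsilon}$ and $\ell=\log n$, so that $N=n\tau^2$. Let $\mathbf 1_i(\gamma)=\mathbf 1[q_i\le\gamma(s_i)]$. The positive constants $c$ and $C$ may change from line to line, and $n$ is large. "W.p.a.1" means with probability approaching one.

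We condition on the observations with $q_i\notin\Gamma$ and assume that $|\tilde\beta-\beta_0|+|\tilde\delta-\delta_0|\le\tau/\ell$. This holds w.p.a.1, and all bounds are uniform over such values. From now on, an observation means one with $q_i\in\Gamma$. These observations form a Poisson process $\Pi$, whose intensity we call $\Lambda$. The *design* is the collection of their $(x_i,q_i,s_i)$.

Define $w_i$ by $\tau w_i=(y_i-x_i'\tilde\beta)^2-(y_i-x_i'\tilde\beta-x_i'\tilde\delta)^2$. Given the design, $w_i=\mu_i+\sigma_i\xi_i$ with independent standard normal $\xi_i$, where

$$c\le\sigma_i\le C,\qquad \mu_i=\tau(x_i'c_0)^2\{2\cdot\mathbf 1_i(\gamma_0)-1\}\{1+O(1/\ell)\}. \tag{A.1}$$

For an interval $I$, put

$$S_I(\gamma)=\sum_{s_i\in I}\{e_i(\gamma_0(s_i))-e_i(\gamma(s_i))\}=\tau\sum_{s_i\in I}w_i\{\mathbf 1_i(\gamma)-\mathbf 1_i(\gamma_0)\}.$$

For nonrandom $\gamma:I\to\Gamma$ we have $ES_I(\gamma)=-NR_I(\gamma)$, where

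$$R_I(\gamma)=\int_I\{\kappa_1(\gamma_0-\gamma)_++\kappa_2(\gamma-\gamma_0)_+\},\qquad \kappa_1,\kappa_2=E(x_i'c_0)^2+O(1/\ell). \tag{A.2}$$

We omit the subscript when $I=[0,1]$.

Let $\mathcal P_I$ be the set of polynomials of degree at most $p$ that map $I$ into $\Gamma$. For Theorems 1 and 2, take $p=0$. Let $\hat\gamma_I$ be the selected maximizer of $S_I$ on $\mathcal P_I$, and let $\hat\gamma_I^{-i}$ be the one obtained without observation $i$. Define

$$T_I=S_I(\hat\gamma_I),\qquad X_I=\tau\sum_{s_i\in I}w_i\{\mathbf 1_i(\hat\gamma_I^{-i})-\mathbf 1_i(\gamma_0)\},\qquad D_I=T_I-X_I .$$

These are the in-sample gain, the cross-validated gain, and the correction that cross-validation makes. Finally, $d_I(\gamma_1,\gamma_2)$ is the number of observations with $s_i\in I$ and $\mathbf 1_i(\gamma_1)\ne\mathbf 1_i(\gamma_2)$.

We use three standard facts.

**(F1)** A fixed Vapnik–Chervonenkis (VC) class picks out $O(k^C)$ subsets of $k$ points. For $k$ i.i.d. points, with probability $1-O(k^{-20})$, the count of every set in the class lies between half its mean minus $C\log k$ and twice its mean plus $C\log k$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For $k$ fixed points and bounded $\sigma_i$, the expected supremum over the class of $|\sum_{i\in A}\sigma_i\xi_i|$ is at most $C\sqrt k$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

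**(F2)** For integrable $h$, the Mecke equation states that $E\sum_{z\in\Pi}h(z,\Pi-z)=E\int h(z,\Pi)\Lambda(dz)$. The same holds for sums over ordered pairs of distinct points, with a double integral (Last and Penrose, 2017, Chapter 4). In particular, $EX_I=-N\,ER_I(\hat\gamma_I)$.

**(F3)** Every polynomial $\pi$ of degree at most $p$ satisfies $\sup_I|\pi|\le C|I|^{-1}\int_I|\pi|$.

**Lemma A.1** *There are events $\mathcal E\subset\mathcal D$, with $\mathcal D$ determined by the design and $P(\mathcal E^c)=O(n^{-20})$, such that the following holds for all intervals $I$ and all $\gamma,\gamma_1,\gamma_2$ in the span of $\gamma_0,1,s,\dots,s^p$. On $\mathcal D$, there are at most $2n$ observations and*

$$c\,Ed_I(\gamma_1,\gamma_2)-C\ell\le d_I(\gamma_1,\gamma_2)\le C\,Ed_I(\gamma_1,\gamma_2)+C\ell. \tag{A.3}$$

*On $\mathcal E$, we have $\max_i|w_i|\le\ell$ and, with $d=d_I(\gamma,\gamma_0)$,*

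$$|S_I(\gamma)|\le C\tau^2d+C\tau\sqrt{\ell d}. \tag{A.4}$$

*On $\mathcal E$, every $\gamma\in\mathcal P_I$ also satisfies*

$$-CN\int_I|\gamma-\gamma_0|-C\ell\le S_I(\gamma)\le-cN\int_I|\gamma-\gamma_0|+C\ell. \tag{A.5}$$

Here $Ed_I(\gamma_1,\gamma_2)\le n\int_I|\gamma_1-\gamma_2|$, with equality when both functions map $I$ into $\Gamma$.

**Proof of Lemma A.1** The regions between two such curves over an interval form a VC class. The number of observations is within ten percent of its mean, except with exponentially small probability. Hence (F1) gives (A.3).

Given a design in $\mathcal D$, a Gaussian union bound over $O(n^C)$ patterns gives
$$\Big|\sum_{s_i\in I}\sigma_i\xi_i\{\mathbf 1_i(\gamma)-\mathbf 1_i(\gamma_0)\}\Big|\le C\sqrt{\ell d}\quad\text{and}\quad\max_i|w_i|\le\ell,$$
except with probability $O(n^{-20})$. By (A.1), the conditional mean of $S_I(\gamma)$ lies in $[-C\tau^2d,-c\tau^2d]$. This proves (A.4). For (A.5), use $C\tau\sqrt{\ell d}\le c\tau^2d/2+C'\ell$ and (A.3). ■

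The gains defined above have fourth moments of order at most $n^4$. An event of probability $O(n^{-20})$ therefore contributes $O(n^{-8})$ to their first two moments, and we omit such terms.

The next lemma bounds the probability of a near tie, for an arbitrary drift. It is in the spirit of the winner-gap bounds of Beier and Vöcking (2006). The constant $\theta$ is a disagreement coefficient in the sense of Hanneke (2007).

**Lemma A.2** *Let $\mathcal F\subset\{0,1\}^M$, and let $d$ be the Hamming distance. Let $U(f,k)$ be the set of coordinates at which $f$ differs from some $\tilde f\in\mathcal F$ with $d(f,\tilde f)\le k$. Suppose that $|U(f,k)|\le\theta k$ for all $f\in\mathcal F$ and $k\ge1$. Let $\hat f$ maximize $Z(f)=\zeta(f)+\sum_j\sigma_j\xi_jf_j$ over $\mathcal F$, where $\zeta$ is nonrandom and $\sigma_j\ge c$. Then, for $\eta>0$ and $k\ge1$,*

$$P\big(\exists\tilde f\in\mathcal F:\ d(\hat f,\tilde f)\ge k,\ Z(\hat f)-Z(\tilde f)\le\eta\big)\le C\eta\sqrt{\theta\log(2|\mathcal F|)/k}.$$

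**Proof of Lemma A.2** Let $B$ be the event above with the added restriction $d(\hat f,\tilde f)\le2k$. Let $A_f$ be the set of $\xi$ for which $f$ is the unique maximizer. These sets are disjoint and have total probability one.

Define $h_f\in\mathbb R^M$ to have coordinates $(2f_j-1)\eta/(k\sigma_j)$ on $U(f,2k)$ and zero elsewhere. Then $|h_f|\le\rho:=C\eta\sqrt{\theta/k}$. Adding $h_f$ to $\xi$ increases $Z(f)-Z(\tilde f)$ by
$$(\eta/k)\,\#\{j\in U(f,2k):f_j\ne\tilde f_j\}.$$
This is always nonnegative, and it is at least $\eta$ when $k\le d(f,\tilde f)\le2k$. Hence $A_f+h_f\subset A_f\setminus B$. By the Gaussian change of measure and $e^{-v}\ge1-v$,

$$1-P(B)\ge\sum_fP(\xi\in A_f+h_f)=E\exp\big(-h_{\hat f}'\xi-|h_{\hat f}|^2/2\big)\ge1-E\max_fh_f'\xi-\rho^2/2 .$$

Since $E\max_fh_f'\xi\le\rho\sqrt{2\log|\mathcal F|}$, we get $P(B)\le\rho(1+\sqrt{2\log|\mathcal F|})$ when $\rho\le1$. The same bound is trivial when $\rho>1$. Now sum over $k,2k,4k,\dots$. ■

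**Lemma A.3** *Let $k_I=\max_id_I(\hat\gamma_I,\hat\gamma_I^{-i})$, with $k_I=0$ if $I$ contains no observation. Then $D_I\ge0$ and, for $k\ge1$,*

$$P(\mathcal E,\ k_I\ge k)\le C\ell^2/\sqrt k,\qquad E[D_I;\ \mathcal E,\ k_I<k]\le C\tau\ell^4\sqrt k .$$

*For any nonrandom partition into $J=J_n$ intervals, $\sum_ID_I=O_p(\tau J^2\ell^7)$.*

**Proof of Lemma A.3** For $s_i\in I$, the optimality of the two fits gives

$$0\le S_I(\hat\gamma_I)-S_I(\hat\gamma_I^{-i})\le\tau w_i\{\mathbf 1_i(\hat\gamma_I)-\mathbf 1_i(\hat\gamma_I^{-i})\}. \tag{A.6}$$

The right sides sum to $D_I$, so $D_I\ge0$. Each of them is at most $\tau\ell$ on $\mathcal E$.

Fix a design in $\mathcal D$, and let $\mathcal F$ be the set of labelings $(\mathbf 1_i(\gamma))_{s_i\in I}$ with $\gamma\in\mathcal P_I$. Then $\log(2|\mathcal F|)\le C\ell$. If $d_I(\gamma_1,\gamma_2)\le k$, then (A.3) and (F3) give
$$\sup_I|\gamma_1-\gamma_2|\le v:=C(k+\ell)/(n|I|).$$
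Every observation on which such a $\gamma_2$ disagrees with $\gamma_1$ thus lies between $\gamma_1-v$ and $\gamma_1+v$. By (A.3), that strip contains at most $C(k+\ell)$ observations. We may therefore take $\theta=C\ell$.

Up to a term that does not depend on $\gamma$, $S_I/\tau$ has the form required in Lemma A.2. That lemma with $\eta=\ell$, together with (A.6), gives the first bound.

Only indices in $U(\hat f,k_I)$ contribute to $D_I$, so $D_I\le C\tau\ell^2k_I$ on $\mathcal E$. Summing the tail bound gives the second bound. For the last claim, take $k=J^2\ell^6$. Then $\max_Ik_I<k$ w.p.a.1, and Markov's inequality applies. ■

Let $\pi_I$ be the Taylor polynomial of $\gamma_0$ of degree $p$ at the midpoint of $I$. Then $\sup_I|\gamma_0-\pi_I|\le C|I|^{p+1}$, and $\pi_I\in\mathcal P_I$ when $|I|$ is small. Given a partition, $\pi$ denotes the function equal to $\pi_I$ on each $I$. Put

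$$m=\min\{n|I|,\tau^{-2}\},\qquad t=\frac m{n|I|}=\min\Big\{1,\frac1{N|I|}\Big\}.$$

Call $I$ *short* if $|I|\ge n^{-a}$ and $N|I|^{p+2}\le1/\ell$. For short intervals, $m\ge n^c$ and $\sup_I|\gamma_0-\pi_I|=o(t)$.

**Lemma A.4** *If $I$ is short, then with probability at least $c$,*

$$T_I-S_I(\pi_I)\ge\tau\sqrt m\quad\text{and}\quad\int_I|\hat\gamma_I-\gamma_0|\ge ct|I| .$$

*For a partition into $J$ equal short intervals, with probability at least $1-e^{-cJ}$,*

$$\sum_IT_I-S(\pi)\ge cJ\tau\sqrt m\quad\text{and}\quad\sum_I\int_I|\hat\gamma_I-\gamma_0|\ge ct. \tag{A.7}$$

**Proof of Lemma A.4** Fix a design in $\mathcal D$, and let $W(\gamma)=\{S_I(\gamma)-S_I(\pi_I)\}/\tau$. By Assumption A-(iv), $\pi_I+c_1t\in\mathcal P_I$ for a fixed $c_1>0$. The strip between this curve and $\pi_I$ contains between $cm$ and $Cm$ observations. Thus $W(\pi_I+c_1t)$ is normal, with variance at least $cm$ and mean at least $-C\tau m\ge-C\sqrt m$. It exceeds $\sqrt m$ with probability at least some $2c_2>0$.

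For fixed $\rho\in(0,1)$, the strip of half-width $\rho t$ around $\pi_I$ contains at most $C\rho m$ observations. By (F1),
$$E\sup\Big\{W(\gamma):\gamma\in\mathcal P_I,\ \sup_I|\gamma-\pi_I|\le\rho t\Big\}\le C\tau\rho m+C\sqrt{\rho m}\le C\sqrt{\rho m}.$$
The supremum is nonnegative. For small $\rho$, it therefore reaches $\sqrt m$ with probability at most $c_2$.

With probability at least $c_2$, we thus have both $W(\hat\gamma_I)\ge\sqrt m$ and $\sup_I|\hat\gamma_I-\pi_I|>\rho t$. The first claim follows from (F3) and $\sup_I|\gamma_0-\pi_I|=o(t)$. The second follows from Hoeffding's inequality, because the intervals are independent and $T_I\ge S_I(\pi_I)$ always. ■

We now turn to the kernel estimator, so $p=0$ until the proof of Theorem 3. All bandwidths below $1/G$ give the same estimator and the same criterion. If $\mathcal B$ contains any, we keep only the largest, $b_0$. Hence $b\ge1/(2G)$ throughout.

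We have $\hat\gamma_b(s)=\hat\gamma_{I(s)}$, where $I(s)=\{s'\in[0,1]:|\bar s'-\bar s|\le b\}$ is an interval containing $s$ with $b\le|I(s)|\le4b$. Put

$$\Psi(b)=\sum_ie_i(\gamma_0(s_i))-CV(b),$$

$$t_b=\min\Big\{1,\frac1{Nb}\Big\},\qquad r_b=\min\Big\{1,\Big(\frac bN\Big)^{1/3}+\frac1{Nb}\Big\}.$$

The bandwidth $\hat b$ maximizes $\Psi$. Let $\Omega_I=\{\gamma\in\Gamma:S_I(\gamma)\ge T_I-\tau\ell\}$ be the set of near maximizers, and let $\omega_I$ be its diameter.

**Lemma A.5** *For each window $I=I(s)$, there is a nonrandom $\gamma^*$ in the closure of $\gamma_0(I)$ such that*
$$P\Big(\sup_{\gamma\in\Omega_I}|\gamma-\gamma^*|>vr_b\Big)\le Ce^{-cv}\qquad(v\ge1).$$
*In particular, $E\|\hat\gamma_b-\gamma_0\|\le C(b+r_b)$. Moreover, w.p.a.1,*

$$\|\hat\gamma_b-\gamma_0\|\ge ct_b\quad\text{for all }b\in\mathcal B\text{ with }b\le N^{-1/2}/\ell. \tag{A.8}$$

**Proof of Lemma A.5** For the tail bound we may assume $r_b<1$. Let $\lambda(q)$ be the measure of $\{s\in I:\gamma_0(s)\ge q\}$, and let $\kappa=\kappa_2/(\kappa_1+\kappa_2)$. Choose $\gamma^*$ with $\lambda(\gamma^*+)\le\kappa|I|\le\lambda(\gamma^*)$. For $y\ge0$ with $\gamma^*+y\in\Gamma$, let $W(y)=S_I(\gamma^*+y)-S_I(\gamma^*)$. By (A.2),
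$$EW(y)=N(\kappa_1+\kappa_2)\int_0^y\{\lambda(\gamma^*+v)-\kappa|I|\}\,dv .$$

For $v>0$, either $\lambda(\gamma^*+v)=0$, or $\gamma_0$ takes both values $\gamma^*$ and $\gamma^*+v$ on the closure of $I$. In the second case, the Lipschitz condition forces $\gamma_0$ to lie strictly between them on a set of measure at least $cv$. The integrand is thus at most $-c\min\{v,b\}$, and $EW(y)\le-cNy\min\{y,b\}$.

The process $W$ has independent compound Poisson increments. For $0<\vartheta\le1$,
$$\psi(y):=\log Ee^{\vartheta W(y)}\le\vartheta EW(y)+C\vartheta^2Nby .$$
Take $y_0=vr_b$ and $\vartheta=c'\min\{y_0/b,1\}$ with $c'$ small. Then, for $y\ge y_0$,
$$\psi(y)\le-c\min\{Ny_0^3/b,\ Nby_0\}\le-cv .$$
The maximal inequality for the martingale $e^{\vartheta W-\psi}$ gives $P(\sup_{y\ge y_0}W(y)\ge-1)\le e^{1-cv}$. The argument below $\gamma^*$ is symmetric. Since $\tau\ell\le1$, this proves the tail bound. The bound on the mean follows because $|\gamma^*-\gamma_0(s)|\le Cb$.

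For $b\le N^{-1/2}/\ell$, the windows are short. Lemma A.4 then shows that $|\hat\gamma_b(s)-\gamma_0(s)|\ge ct_b$ with probability at least $c$. These events are independent at points more than $8b$ apart. The measure of the set of such $s$ therefore has mean at least $c$ and variance at most $16b$. Chebyshev's inequality, summed over the dyadic $b$, gives (A.8). ■

**Lemma A.6** *Let $Y_b=\Psi(b)+NR(\hat\gamma_b)$. For $b\in\mathcal B$,*

$$EY_b^2\le CNb+C\ell^4(Nr_b+V_b),\qquad V_b=\frac{(Nr_b)^{3/2}}{G\tau\sqrt b},$$

*where $V_b=0$ if $G=\infty$. Furthermore,*

$$V_b\le\begin{cases}CN/(G\tau)&\text{if }b\ge N^{-1/2},\\ C(Nt_b)^2/(G\tau)&\text{if }N^{-1}\le b<N^{-1/2},\\ CN^2/(\tau\sqrt{NG})&\text{if }b<N^{-1}.\end{cases} \tag{A.9}$$

**Proof of Lemma A.6** *Step 1: reduction to near ties.* For a point $z$ with coordinates $(q,s)$ and score $w$, let
$$h(z,\Pi)=\tau w\{\mathbf 1[q\le\hat\gamma_b(s)]-\mathbf 1[q\le\gamma_0(s)]\},$$
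where $\hat\gamma_b$ is computed from $\Pi$. Then $Y_b=\sum_{z\in\Pi}h(z,\Pi-z)-\int h(z,\Pi)\Lambda(dz)$. Write $\nabla_{z'}h(z)=h(z,\Pi+z')-h(z,\Pi)$. Expanding the square and applying (F2) gives the Kabanov–Skorohod isometry (see Last, 2016):

$$EY_b^2=E\int h^2\,d\Lambda+E\iint\nabla_{z'}h(z)\,\nabla_zh(z')\,\Lambda(dz)\Lambda(dz').$$

The first term is at most $CN\,E\|\hat\gamma_b-\gamma_0\|\le CN(b+r_b)$.

In the second term, pairs with $\max\{|w|,|w'|\}>\ell$ contribute $O(n^2e^{-c\ell^2})$. If $|w'|\le\ell$, the maximizers at $s$ with and without $z'$ both lie in $\Omega_{I(s)}$. Hence $\nabla_{z'}h(z)=0$ unless $|\bar s-\bar s'|\le b$ and $q$ lies in the convex hull of $\Omega_{I(s)}$. The same holds with $z$ and $z'$ exchanged. The rest of the second term is therefore at most

$$C\tau^2n^2\iint_{|\bar s-\bar s'|\le b}E[\omega_{I(s)}\omega_{I(s')}]\,ds\,ds'. \tag{A.10}$$

*Step 2: a conditional bound.* Let $F$ be a subinterval of a window $I$, and let $\mathcal G_F$ be generated by the observations with $s_i\notin F$. We claim that

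$$P(\omega_I>y\mid\mathcal G_F)\le C\ell^{3/2}(n|F|y)^{-1/2}\qquad(y>0). \tag{A.11}$$

We may assume that $y\le1$ and $n|F|y\ge\ell^3$. The design in $F$ is independent of $\mathcal G_F$. Except with probability $O(n^{-20})$, it has at most $2n$ points and satisfies (A.3) for the interval $F$. Condition on such a design as well.

Let $\mathcal F$ be the set of labelings of the observations in $F$ by constants $\gamma\in\Gamma$. These labelings are nested, so $\theta=2$. Let $Z(f)$ be the maximum of $S_I(\gamma)/\tau$ over the $\gamma$ that induce $f$. Up to a term that does not depend on $f$, it has the form required in Lemma A.2.

If $\omega_I>y$, some $\gamma\in\Omega_I$ is more than $y/2$ from $\hat\gamma_I$. Its labeling $\tilde f$ satisfies $d(\hat f,\tilde f)\ge cn|F|y$ and $Z(\hat f)-Z(\tilde f)\le\ell$. Lemma A.2 now gives (A.11).

*Step 3: integration.* By Lemma A.5, $\omega_I$ equals $\omega_I^\circ=\min\{\omega_I,C\ell r_b\}$ except with probability $O(n^{-20})$. Integrating (A.11), with $F=I$ for the second bound, gives

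$$E[\omega_I^\circ\mid\mathcal G_F]\le C\ell^2\sqrt{\frac{r_b}{n|F|}},\qquad E(\omega_I^\circ)^2\le\frac{C\ell^3r_b^{3/2}}{\sqrt{nb}} .$$

Suppose that $0<|\bar s-\bar s'|\le b$. Since $b\le1/\ell$, the two windows meet at most one end of $[0,1]$. One of them therefore contains an interval $F$, disjoint from the other window, of length $|\bar s-\bar s'|\ge|s-s'|/2$. The diameter for the other window is $\mathcal G_F$-measurable. Apply the first bound with this $F$, and then apply it to the other window with $F$ equal to that whole window. This gives
$$E[\omega^\circ_{I(s)}\omega^\circ_{I(s')}]\le\frac{C\ell^4r_b}{n\sqrt{b|s-s'|}} .$$
These pairs satisfy $|s-s'|\le3b$, so they contribute at most $C\ell^4Nr_b$ to (A.10).

The pairs with $\bar s=\bar s'$ have measure $1/G$. By the second bound, they contribute at most
$$C\ell^3\tau^2n^2r_b^{3/2}\big/\big(G\sqrt{nb}\big)=C\ell^3V_b .$$

Finally, (A.9) follows from $r_b\le2(b/N)^{1/3}$ in the first case, $r_b\le2/(Nb)$ in the second, and $r_b\le1$ together with $b\ge1/(2G)$ in the third. ■

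**Proof of Theorem 1** In both parts, $1/2-\epsilon<g<a$. Thus $b_0$ exists, the cells are short, and $\Psi(b_0)=\sum_IX_I$, where the sum runs over the cells. Lemma A.5 with $b\asymp N^{-1/2}$ proves the last assertion of the theorem.

*Part (i).* For a cell, $\sqrt m=\min\{\sqrt{n/G},n^\epsilon\}$ and $t=\min\{1,G/N\}$. Since $g<\min\{\epsilon,1/3\}$, we have $G\ell^7=o(\sqrt m)$. Lemma A.3 then gives $\sum_ID_I=o_p(\tau G\sqrt m)$.

Applying (A.6) to each window $I(s_i)$ shows that $\Psi(b)\le S(\hat\gamma_b)$ for every $b$. By (A.7), there is $c_1>0$ such that w.p.a.1,

$$S(\hat\gamma_{\hat b})-S(\pi)\ge\Psi(b_0)-S(\pi)=\sum_IT_I-S(\pi)-\sum_ID_I\ge c_1\tau G\sqrt m. \tag{A.12}$$

We show that a function which is constant on cells can gain this much only by being far from $\gamma_0$. For a large constant $A$, let
$$M_I=\max_{\gamma\in\Gamma}\Big\{\frac{S_I(\gamma)-S_I(\pi_I)}\tau-\frac{A\,d_I(\gamma,\pi_I)}{\sqrt m}\Big\}\ge0 .$$
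Given the design, $M_I$ is the larger of the maxima of two Gaussian random walks with steps $\pm w_i-A/\sqrt m$. Since $|\mu_i|\le C/\sqrt m$, the steps have mean at most $-A/(2\sqrt m)$ and variance at most $C$. The exponential supermartingale inequality gives $P(M_I>v\sqrt m)\le2e^{-cAv}$.

The $M_I$ are independent. For $A$ large enough, Chebyshev's inequality therefore gives $\sum_IM_I\le c_1G\sqrt m/2$ w.p.a.1.

Because $\hat\gamma_{\hat b}$ is constant on cells, (A.12) now implies $\sum_Id_I(\hat\gamma_{\hat b},\pi_I)\ge c_1Gm/(2A)$. By (A.3), the left side is at most $Cn\|\hat\gamma_{\hat b}-\pi\|+CG\ell$. Since $Gm=nt$, $\ell=o(m)$ and $\|\pi-\gamma_0\|=o(t)$, we conclude that $\|\hat\gamma_{\hat b}-\gamma_0\|\ge ct$ w.p.a.1.

*Part (ii).* Here $\epsilon>1/3$, so $N/G$ tends to zero at a polynomial rate. Hence $m=n/G$ and $\tau^2m=N/G$.

We first bound the variance of $X_I$ from below. By (F2), $-C\tau^2m\le EX_I\le0$. By Lemma A.4, $ET_I\ge c\tau\sqrt m-C\tau^2m$. It follows that $ED_I\ge c\tau\sqrt m$.

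Let $B=\mathcal E\cap\{k_I\ge m/\ell^{10}\}$. Lemma A.3 gives $E[D_I;B^c]=O(\tau\sqrt m/\ell)$ and $P(B)\le C\ell^7/\sqrt m$. By the Cauchy–Schwarz inequality,
$$ED_I^2\ge\frac{(E[D_I;B])^2}{P(B)}\ge\frac{c\tau^2m^{3/2}}{\ell^7}.$$
By (A.3) and (A.4), $ET_I^2\le C\ell\tau^2m$. Both this bound and $(EX_I)^2$ are of smaller order than the last display. Since the $X_I=T_I-D_I$ are independent,
$$\Sigma^2:=\operatorname{Var}\Psi(b_0)\ge cG\tau^2m^{3/2}/\ell^7=cN\sqrt m/\ell^7 .$$

On $\mathcal E$ we have $|X_I|\le C\tau\ell m$. Moreover, $(\tau\ell m)^2/\Sigma^2\le C\ell^9\sqrt m/G\to0$, because $g>1/3$. Lindeberg's condition therefore holds. Also $|E\Psi(b_0)|\le CN=o(\Sigma)$, because $g<4\epsilon-1$. Thus $\Psi(b_0)/\Sigma\to_d\mathcal N(0,1)$, and $P(\Psi(b_0)>\Sigma/\ell)\to1/2$.

For $b\ge1/N$, we have $\Psi(b)\le Y_b$, and Lemma A.6 gives
$$EY_b^2\le C\ell^4\Big(N+\frac{N^2}{G\tau}\Big)=C\ell^4N\big(1+\sqrt m\sqrt{N/G}\big)\le n^{-c}\Sigma^2 .$$
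There are $O(\ell)$ bandwidths, so $\max_{b\ge1/N}\Psi(b)\le\Sigma/\ell$ w.p.a.1. Hence $\liminf P(\hat b<1/N)\ge1/2$. On that event $t_{\hat b}=1$, and (A.8) completes the proof. ■

**Proof of Theorem 2** Let $\rho_b=N^{-1/2}+t_b/\ell$. W.p.a.1,
$$\rho_b\le C\big(\|\hat\gamma_b-\gamma_0\|+N^{-1/2}\big)\quad\text{for all }b\in\mathcal B .$$
This follows from (A.8) when $b\le N^{-1/2}/\ell$, and from $\rho_b\le2N^{-1/2}$ otherwise.

We claim that $\sum_{b\in\mathcal B}EY_b^2/(N\rho_b)^2\to0$. Consider the three terms in Lemma A.6.

1. The term $Nb$ contributes at most $C\sum_bb\le C/\ell$.
2. The ratio $Nr_b/(N\rho_b)^2$ is at most $r_b\le2N^{-1/3}$ if $b\ge N^{-1/2}$. Otherwise it is at most $2\ell^2/(Nt_b)\le2\ell^2N^{-1/2}$.
3. By (A.9), $V_b/(N\rho_b)^2\le C\ell^2\{(G\tau)^{-1}+(\tau^2NG)^{-1/2}\}$. This is $O(n^{-c})$, because $g>\epsilon$ and $g>4\epsilon-1$.

Since $|\mathcal B|=O(\ell)$, the claim follows. Thus $\max_b|Y_b|/(N\rho_b)\to_p0$. By (A.2), uniformly in $b\in\mathcal B$,
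$$-\Psi(b)/N=\{E(x_i'c_0)^2+o_p(1)\}\,\|\hat\gamma_b-\gamma_0\|+o_p(N^{-1/2}).$$
As $\hat b$ minimizes the left side, (4) follows. The rate follows from Lemma A.5 with $b\asymp\max\{N^{-1/2},G^{-1}\}$. ■

**Proof of Corollary 1** In this proof we do not condition on the preliminary estimates. Let $y_i^\dagger$ be generated by (1) with $s_i^\dagger$ in place of $s_i$. The sample $(y_i^\dagger,x_i,q_i,s_i^\dagger)$ has the law of the exact sample.

Given all $(x_i,q_i,s_i,s_i^\dagger)$, the normal laws of $y_i$ and $y_i^\dagger$ differ only if $q_i$ lies between $\gamma_0(s_i)$ and $\gamma_0(s_i^\dagger)$. In that case their means differ by $O(\tau)$. The expected number of such $i$ is $O(n/G)$, so the Kullback–Leibler divergence between the two samples is $O(N/G)$. Pinsker's inequality gives the total variation bound. Since $N/G\to0$, the conclusions of Theorem 2 for exact data carry over. ■

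**Proof of Theorem 3** Let $\Psi(J)=\sum_IX_I$, with the sum over the $J$ bins, so that $\hat J$ maximizes $\Psi$. By Lemma A.3 and (A.5), on $\mathcal E$,

$$\Psi(J)\le\sum_IT_I\le CJ\ell-cN\|\check\gamma_J-\gamma_0\|\quad\text{for all }J. \tag{A.13}$$

*Lower bound.* Let
$$J_0=\lfloor\min\{n^\epsilon/\ell^{10},N\ell^4\}\rfloor,\qquad J_1=\min\{n^\epsilon/\ell^{14},N\}.$$
Since $\epsilon>1/(p+4)$, the bins are short whenever $J_1\le J\le\sqrt n$.

At $J=J_0$, we have $J\tau\sqrt m=\min\{J_0,\sqrt{NJ_0}\}\ge J_0/\ell^2$. The mean and variance of $S(\pi)$ are $O(NJ_0^{-p-1})=o(J_0/\ell^2)$. By Lemma A.3, $\sum_ID_I=O_p(J_0/\ell^3)$. Hence (A.7) gives $\Psi(J_0)\ge cJ_0/\ell^2$ w.p.a.1.

By (A.13), it follows that $\hat J\ge cJ_0/\ell^3\ge J_1$ w.p.a.1. The second bound in (A.7) holds for all $J_1\le J\le\sqrt n$ simultaneously w.p.a.1, because $\sum_{J\ge J_1}e^{-cJ}\to0$. The error is therefore at least $c\min\{1,J_1/N\}$, as claimed.

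*Upper bounds.* Let $J_*=\lceil N^{1/(p+2)}\rceil$, and consider $J\ge J_*$. On $\mathcal E$, (A.5) gives $T_I\ge S_I(\pi_I)\ge-C\ell$. By (A.5) and (A.6), the fit $\hat\gamma_I$ and every $\hat\gamma_I^{-i}$ then satisfy
$$N\int_I|\gamma-\gamma_0|\le C\ell .$$
Summing over the bins at $J=J_*$ proves the first assertion.

By (F3), all these fits, and $\gamma_0$ itself, lie within $C\ell/(N|I|)$ of $\pi_I$ on $I$. By (A.3), at most $C\ell m$ observations in the bin are misclassified by one or more of them. Put $\nu=\tau\sqrt m\le1$. On $\mathcal E$, (A.4) and $|w_i|\le\ell$ give
$$|T_I|\le C\ell\nu,\qquad|X_I|\le C\tau\ell^2m\le C\ell^2\nu n^\epsilon .$$
By (F2), $|EX_I|\le C\ell\nu^2$. Since $D_I\ge0$,
$$E|X_I|\le2E|T_I|+|EX_I|\le C\ell\nu,\qquad\text{and so}\qquad EX_I^2\le C\ell^3\nu^2n^\epsilon .$$
In particular, $\Psi(J_*)\ge-\ell^2J_*$ w.p.a.1.

Let $H=\max\{J_*,n^\epsilon\}$. We may assume that $H\ell^5\le N$, since the claimed bound is trivial otherwise. For $H\ell^5\le J\le\sqrt n$, the bins are short, so Lemma A.4 and (F2) give $EX_I\le-c\nu^2$. Also $J\nu^2=\min\{J,N\}\ge H\ell^5$.

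Apply Bernstein's inequality to the independent variables $X_I$, truncated at $C\ell^2\nu n^\epsilon$. This gives
$$P\big(\mathcal E,\ \Psi(J)>-cJ\nu^2\big)\le\exp\Big(-\frac{cJ\nu^2}{\ell^3n^\epsilon}\Big)\le e^{-c\ell^2}.$$
A union bound shows that, w.p.a.1, every such $J$ has $\Psi(J)<\Psi(J_*)$. Hence $\hat J<H\ell^5$ and $\Psi(\hat J)\ge-\ell^2J_*$ w.p.a.1. Now (A.13) gives $\|\check\gamma_{\hat J}-\gamma_0\|\le C\ell^6H/N$. ■

## References

Beier, R. and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization, *SIAM Journal on Computing*, 35, 855-881.

Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: a survey of some recent advances, *ESAIM: Probability and Statistics*, 9, 323-375.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection, *Annals of Statistics*, 24, 2350-2383.

Hanneke, S. (2007). A bound on the label complexity of agnostic active learning, *Proceedings of the 24th International Conference on Machine Learning*, 353-360.

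Hansen, B. (2000). Sample splitting and threshold estimation, *Econometrica*, 68, 575-603.

Härdle, W. and J.S. Marron (1985). Optimal bandwidth selection in nonparametric regression function estimation, *Annals of Statistics*, 13, 1465-1481.

Kearns, M. and D. Ron (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation, *Neural Computation*, 11, 1427-1453.

Korostelev, A.P. and A.B. Tsybakov (1993). *Minimax Theory of Image Reconstruction*, Springer.

Last, G. (2016). Stochastic analysis for Poisson processes, in G. Peccati and M. Reitzner (eds.), *Stochastic Analysis for Poisson Point Processes*, Springer.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*, Cambridge University Press.

Lee, Y. and Y. Wang (2018). Nonparametric spatial threshold and two-dimensional sample splitting, working paper, Syracuse University.

Lee, Y. and Y. Wang (2023). Threshold regression with nonparametric sample splitting, *Journal of Econometrics*, 235, 816-842; arXiv:1905.13140.

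Nachum, I., R. Urbanke, and T. Weinberger (2025). The structure of cross-validation error: stability, covariance, and minimax limits, arXiv:2511.03554.

Nachum, I., R. Urbanke, and T. Weinberger (2026). Minimax limits of k-fold cross-validation via majority, arXiv:2605.25859.

Pein, F. and R.D. Shah (2021). Cross-validation for change-point regression: pitfalls and solutions, arXiv:2112.03220.

van der Vaart, A.W. and J.A. Wellner (1996). *Weak Convergence and Empirical Processes*, Springer.
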